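\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\bS{{\mathbb S}}
\def\bL{{\mathbb L}}
\def\bI{{\mathbb I}}
\def\bK{{\mathbb K}}
\def\F{{\mathbb F}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cFP{{\mathcal{FP}}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cM{{\mathcal M}}
\def\cO{{\mathcal O}}
\def\cR{{\mathcal R}}
\def\Aut{{\rm Aut}}
\def\Hom{{\rm Hom}}
\def\gl{{\rm gl}_1}
\def\ord{{\rm ord}}
\def\rad{{\rm rad}}

\title{Gamma Spaces, Entropy, and the Sphere Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much of the sphere spectrum persists in Segal's
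$\Gamma$-spaces of finite probabilities of full support, under the product
of independent systems. Consider a product-closed family in which no member
has a fair $p$-sided die as a factor. An additive invariant extends to a map
from the Segal spectrum to the $p$-complete sphere exactly when it is a linear
functional, vanishing on constants, of a $p$-adic R\'enyi entropy of the Gibbs
state. For the other families only the zero invariant extends. This gives a
sharp lower bound for the degree of a map to the sphere from the spectrum
generated by one probability. For a two-level system with coprime degeneracies
$a,b$, the least positive degree is $ab/\rad(ab)$. At odd primes we also find
the annihilator of every probability in the stable homotopy groups of spheres.
Classical gapped systems with a unique ground state give a spectrum with sphere
summands, and these disappear when arbitrary degeneracy is allowed.
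\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In Segal's formulation \cite{Segal}, the Barratt--Priddy--Quillen theorem says
that the $\Gamma$-space of finite sets under disjoint union has the sphere $\bS$
as its spectrum. Marcolli \cite{Mar} proposed generalizations of this
$\Gamma$-space based on finite probabilities and on density matrices, with the
product of independent systems in the role of the sum. She studied information
loss functionals on the classical categories and used the quantum ones to
attach spectra to gapped systems, leaving aside the condition of bounded ground
state degeneracy.

\smallskip

This paper determines how much of the sphere survives the generalization.
Let $\cM$ be a family of finite probabilities of full support, closed under
independent products, and let $K(\cM)$ be its Segal spectrum. We write $K(P)$
when $\cM$ consists of the powers of a single $P$. Each $P\in\cM$ gives a map
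$\bS\to K(\cM)$, induced by sending a finite set $S$ to $P^{\otimes S}$. We ask
what this map kills and which maps go in the opposite direction.

\smallskip

Both questions are answered by an entropy. Put $E_x=-\log P_x$, and consider the
Gibbs state $P_x(t)=t^{E_x}/\sum_{x'}t^{E_{x'}}$ at a formal temperature
$t=e^{-\beta}$. For a prime $p$, set
$$ \cH_p(P)=-\frac1p\log\sum_xP_x(t)^p,\qquad
h_p(P)=\frac1p\Big(1-\sum_xP_x(t)^p\Big)\bmod p . $$
The first expression is a normalized R\'enyi entropy of order $p$, read
$p$-adically. The second is the entropy modulo $p$ of Kontsevich and Leinster
\cite{Kon}, \cite{Lei}. They are defined when $P$ does not have a fair $p$-sided
die as an independent factor, in which case we call $P$ {\em $p$-primitive}.

\smallskip

Our main result is Theorem~\ref{main}. If all members of $\cM$ are $p$-primitive,
then an invariant $I:\cM\to\Z_p$ that is additive on products comes from a map of
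spectra $K(\cM)\to\bS_p$ to the $p$-complete sphere if and only if
$$ I=\lambda\circ\cH_p,\qquad\text{with $\lambda$ a $\Z_p$-linear functional and }\lambda(1)=0. $$
If some member is not $p$-primitive, only $I=0$ comes from such a map. In the
primitive case it follows that the number of copies of $\bS_p$ that split off the
completion of $K(\cM)$ is the dimension of the span of the $h_p(P)$ modulo
constants. In \cite{BFL} and \cite{Mar}, entropy is singled out by an axiom on
convex combinations. Here no such axiom is imposed, and an entropy is singled out
by the $\Gamma$-space itself.

\smallskip

For a single $P$ with at least two points, we obtain the exact set of degrees of
maps $K(P)\to\bS$ (Theorem~\ref{degree}). For example, suppose that $P$ takes two
distinct values, with coprime multiplicities $a$ and $b$. Then every degree is
divisible by
$$ ab/\rad(ab), $$
where $\rad(n)$ is the product of the primes dividing $n$, and this bound is
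attained. So the sphere is a retract of $K(P)$ exactly when $ab$ is squarefree.

\smallskip

For odd $p$ we also determine the whole $p$-primary kernel of
$\pi_*\bS\to\pi_*K(\cM)$ (Theorem~\ref{ann}). For $p=2$ we determine it in degree
one and in even degrees, but not in all odd degrees. At every prime there is the
following trichotomy for $K(P)$ (Theorem~\ref{tri}). If $h_p(P)$ is zero or
undefined, the kernel starts in degree $2p-3$. If it is a nonzero constant, the
kernel starts in degree $2p^2-2p-2$. If it depends on the temperature, there is no
kernel. The same thresholds govern the map on mod $p$ homology from the infinite
symmetric group to the union of the groups $\Aut(P^{\otimes n})$. In the last
section we apply these results to gapped systems, classical and quantum.

\smallskip

The closest earlier work, and the source of several ideas used here, is the following.
\begin{itemize}
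\item {\em Uniform probabilities}: the multiplicative group completion of finite
sets was compared with the units of the sphere by Tornehave and May
\cite[VII.5.3]{May}. Our Lemma~\ref{detect} is a graded form of the injectivity
in their theorem. The use of finite fields in Lemma~\ref{const} is Tornehave's
idea \cite[Ch.~VIII]{May}. For uniform $P$ and odd $p$, the kernel above is
essentially contained in that work.
\item {\em Logarithms}: Rezk \cite{Rezk} computed the logarithm from the units
of a $K(1)$-local commutative ring spectrum to the ring. His formula is the one
that defines $\cH_p$. We show that, for Laurent series, its nonconstant
coefficients come from maps to the $p$-complete sphere, with no chromatic
localization. Exponential maps into power series over stable cohomotopy go back
to Segal \cite{SegalOp}. Frobenius lifts are used to study strict units of
spherical group rings in \cite{CNY}.
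\item {\em Infinite tensor products}: Evans and Pennig \cite{EP} computed the
homotopy groups of equivariant automorphism groups of infinite tensor powers of
a circle representation. This is close to the quantum setting of \S\ref{quantum}.
\end{itemize}

\medskip
\section{From probabilities to spectra}

\subsection{Independent products}

A finite probability $(X,P)$ will always have $P_x>0$ for all $x\in X$. As in
\cite[\S2]{Mar}, these are the objects of a category $\cFP$ whose morphisms are
the stochastic matrices that carry one measure to the other. The isomorphisms are
the measure preserving bijections. We write $P\otimes Q$ for the product measure.

\begin{rem}{\rm
In \cite{Mar} the product $P\otimes Q$ is presented as a coproduct, with inclusions
that append an independent sample. It does not have the universal property.
Suppose that $S:P\otimes P\to P$ restricts to the identity along both inclusions.
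Then $\sum_{x'}S_{z,(x,x')}P_{x'}=\delta_{zx}$ forces $S_{z,(x,x')}=\delta_{zx}$,
and likewise $S_{z,(x,x')}=\delta_{zx'}$. This is impossible if $\#X\geq2$. We
therefore use Segal's construction for symmetric monoidal categories
\cite[\S2]{Segal}, in which a summing functor $\Phi$ comes with coherent
isomorphisms $\Phi(S\sqcup S')\cong\Phi(S)\otimes\Phi(S')$.
}\end{rem}

\begin{defn}
A family is a class $\cM$ of finite probabilities that contains the one point
space and is closed under isomorphisms and under $\otimes$. We regard it as a
symmetric monoidal groupoid. We denote by $K(\cM)$ the spectrum of its
$\Gamma$-space, and put $K_0(\cM)=\pi_0K(\cM)$.
\end{defn}

Thus $\Omega^\infty K(\cM)$ is the group completion of $\coprod B\Aut(P)$, the
union being over isomorphism classes, and $K_0(\cM)$ is the Grothendieck group.
The spectrum $K(\cM)$ is the filtered colimit of the spectra of the finitely
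generated subfamilies.

\subsection{Partition functions}

The {\em levels} of $P$ are the nonempty fibers of $x\mapsto E_x=-\log P_x$, and
their cardinalities are the {\em multiplicities} of $P$. The group $\Aut(P)$ is
the product of the symmetric groups of the levels. The partition function
$$ Z_P=\sum_{x\in X}t^{E_x} $$
is an element of the group ring $\Z[\R]$, and $Z_{P\otimes Q}=Z_PZ_Q$. We call $P$
{\em $p$-primitive} if $Z_P\not\equiv0$ modulo $p$. Equivalently, $P$ is not the
product of the uniform probability on $p$ points with another probability. A
family is $p$-primitive if all its members are. Since $\F_p[\R]$ is a domain, the
$p$-primitive probabilities form a family.

\begin{lem}\label{mult}
For $n\geq2$, every multiplicity of $P^{\otimes n}$ is either $1$ or at least $n$.
\end{lem}

\proof Levels are invariant under permutations of the $n$ coordinates, and a
nonconstant word has at least $n$ rearrangements. If a level contains two different
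constant words $x\cdots x$ and $x'\cdots x'$, then $P_x=P_{x'}$, so it also contains
the nonconstant word $x\cdots xx'$.
\endproof

\subsection{The action of stable cohomotopy}

Fix a prime $p$. The letter $Y$ denotes a finite connected pointed CW complex, and
$\tilde E^0(Y)=[\Sigma^\infty Y,E]$ for a spectrum $E$. The group $\tilde\bS^0(Y)$
is finite. We write $T(Y)$ for its $p$-primary part, which is also
$\tilde\bS_p^0(Y)$. For $y\in T(Y)$ and $\xi\in\pi_0E$, let
$y\cdot\xi\in\tilde E^0(Y)$ be the composite $\Sigma^\infty Y\to\bS\to E$. This
product is additive in both variables and natural in $E$.

\smallskip

For $k>0$, the group $T(S^k)$ is the $p$-primary part of $\pi_k\bS$. We write
$\bar x$ for the image of $x\in T(S^k)$ in $\pi_kL_{K(1)}\bS$. For odd $p$ we recall
the following facts \cite{Rav}, \cite{Bou}. The first nonzero group $T(S^k)$ is
$\Z/p$, generated by $\alpha_1$ in degree $2p-3$. Below degree $2p^2-2p-2$ the
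groups $T(S^k)$ lie in the image of $J$, on which $x\mapsto\bar x$ is injective. In
degree $2p^2-2p-2$ the group is $\Z/p$, generated by $\beta_1$. For $p=2$ we put
$\alpha_1=\eta$ and $\beta_1=\eta^2$, whose degrees are given by the same formulae.

\medskip
\section{Entropy at a prime}

\subsection{The integral logarithm}

Consider a $p$-complete ring without $p$-torsion, with an endomorphism $\psi$ such
that $\psi(f)\equiv f^p$ modulo $p$. For a unit $f$, put
\begin{equation}\label{ell}
\theta(f)=\frac1p\Big(1-\frac{\psi(f)}{f^p}\Big),\qquad
\ell(f)=\frac1p\log\frac{f^p}{\psi(f)}=\sum_{j\geq1}\frac{p^{j-1}}{j}\,\theta(f)^j .
\end{equation}
Both $\ell$ and the reduction of $\theta$ modulo $p$ take products to sums. In all
our rings $\psi(t^a)=t^{pa}$, so that $\theta(t^a)=\ell(t^a)=0$.

\smallskip

The localization of $\Z[\R]$ at the prime ideal $(p)$ is a discrete valuation ring.
Let $\cR$ be its completion. The residue field $\bK$ is the fraction field of
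$\F_p[\R]$. We refer to $\Z_p\subset\cR$ and $\F_p\subset\bK$ as the constants.

\begin{defn}\label{entropy}
For $p$-primitive $P$, let $\cH_p(P)=\ell(Z_P)\in\cR$, and let $h_p(P)\in\bK$ be the
reduction of $\theta(Z_P)$. For a $p$-primitive family $\cM$, extend both additively
to $K_0(\cM)$, and put
$$ v_p(\xi)=\sup\{j:\cH_p(\xi)\in\Z_p+p^j\cR\},\qquad
w_p(\xi)=\sup\{j:\cH_p(\xi)\in p^j\cR\}. $$
\end{defn}

These entropies are those of the Introduction, since
$\psi(Z_P)/Z_P^p=\sum_xP_x(t)^p$. We have $0\leq w_p\leq v_p\leq\infty$, and we use
the convention $p^\infty=0$. For the uniform probability on $n$ points, with
$p\nmid n$, we have $v_p=\infty$, and $h_p$ is the Fermat quotient $(n^{p-1}-1)/p$.

\begin{lem}\label{modp}
We have $v_p(\xi)\geq1$ if and only if $h_p(\xi)\in\F_p$. For odd $p$, we have
$w_p(\xi)\geq1$ if and only if $h_p(\xi)=0$.
\end{lem}

\proof By \eqref{ell}, the reduction of $\cH_p$ is $h_p$ for odd $p$ and $h_2+h_2^2$
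for $p=2$. If $h+h^2\in\F_2$, then $h$ is algebraic over $\F_2$. Every element of
$\bK$ lies in a purely transcendental extension of the prime field, so $h\in\F_2$.
\endproof

\subsection{Two levels}

Two simple computations will give the examples.

\begin{lem}\label{two}
Suppose that $P$ has at least two levels, and let $a,b$ be the multiplicities of the
two lowest energies $E_0<E_1$.
\begin{enumerate}
\item If $p\nmid ab$, then $v_p(P)=0$.
\item If there are no other levels, $a$ and $b$ are coprime, and $p\mid ab$, then
$v_p(P)=\ord_p(ab)-1$.
\end{enumerate}
\end{lem}

\proof (1) The monomial $t^{(p-1)E_0+E_1}$ has coefficient $a^{p-1}b$ in
$(Z_P^p-\psi(Z_P))/p$. It does not occur in $\psi(Z_P)$, which is congruent to
$Z_P^p$. Hence $h_p(P)$ is not constant.

(2) By symmetry we may assume $e=\ord_p(b)\geq1$. With $s=t^{E_1-E_0}$ and $u=b/a$,
\begin{equation}\label{twoH}
\cH_p(P)=\ell(a)+\log(1+us)-\frac1p\log(1+us^p).
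\end{equation}
The coefficients of both logarithms tend to zero and are divisible by $p^e$. The
coefficient of $s^p$ in \eqref{twoH} has valuation $e-1$. So $\cH_p(P)-\ell(a)$ is
$p^{e-1}$ times an element that reduces to a nonconstant polynomial in $s$.
\endproof

\medskip
\section{Units of spherical Laurent series}

For a commutative ring spectrum $E$, let $\gl E$ be its spectrum of units
\cite{May}, \cite[\S2]{Rezk}. Recall that $\pi_0\gl E=(\pi_0E)^\times$ and that
$[\Sigma^\infty Y,\gl E]$ is the multiplicative group $1+\tilde E^0(Y)$. In this
section we realize the nonconstant coefficients of $\ell$ by maps to $\bS_p$, and
then study the constant coefficient.

\subsection{Truncated polynomials}

Let $\bS[t]/t^{N+1}$ be the suspension spectrum of the pointed commutative monoid
$\{0,1,t,\ldots,t^N\}$ with $t^{N+1}=0$. Let $V_N$ be the fiber of the augmentation
$\gl(\bS_p[t]/t^{N+1})\to\gl\bS_p$. The case $N=1$ of the next lemma is the standard
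description of the units of a square zero extension (compare \cite{Ari}).

\begin{lem}\label{VN}
There is an equivalence $V_N\simeq\bS_p^{\oplus N}$ that sends $f\in\pi_0V_N$ to the
coefficients of $t,\ldots,t^N$ in $\ell(f)$.
\end{lem}

\proof For a finite pointed simplicial set $M$, make $S^0\vee M$ a pointed commutative
monoid by setting $M\cdot M=0$. Let $F(M)$ be the fiber of the split map
$\gl(\bS_p\wedge(S^0\vee M))\to\gl\bS_p$. It is connective, and
$\Omega^\infty F(M)\simeq\Omega^\infty(\bS_p\wedge M)$ naturally in $M$. The map
$F(M)\to\Omega F(\Sigma M)$ has connective source and target and is an equivalence on
$\Omega^\infty$, so it is an equivalence. Hence $V_1=F(S^0)$ is the $\Omega$-spectrum
with spaces $\Omega^\infty F(S^n)\simeq\Omega^\infty(\bS_p\wedge S^n)$, which is $\bS_p$.

The substitution $t\mapsto t^N$ gives a sequence $V_1\to V_N\to V_{N-1}$ with
canonically null composite. It is short exact on homotopy groups, hence a fiber
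sequence. Since $[\bS_p,\Sigma\bS_p]=0$, induction gives $V_N\simeq\bS_p^{\oplus N}$.
Therefore every group isomorphism $\pi_0V_N\to\Z_p^N$ is induced by an equivalence.
The map $\ell$ is such an isomorphism, because
$\ell(1+at^n+\cdots)=at^n+\cdots$ for $1\leq n\leq N$.
\endproof

\subsection{Laurent series}

Put $\bS[[t]]=\lim_N\bS[t]/t^{N+1}$. Let $\bL$, $\bL_+$ and $\bL_-$ be the
$p$-completions of $\bS[[t]][t^{-1}]$, $\bS[[t]]$ and $\bS[t^{-1}]$. The commutative
ring spectra $\bL_+$, $\bL_-$ and $\bS[t^{\pm1}]$ map to $\bL$, and
$$ \cO:=\pi_0\bL=\Big\{\sum_{n\in\Z}a_nt^n:\ a_n\in\Z_p,\ a_n\to0\text{ as }n\to-\infty\Big\}. $$
The complex $Y$ is finite and its stable cohomotopy groups are finitely generated.
With $T=T(Y)$ we therefore have
\begin{equation}\label{LY}
\tilde\bL^0(Y)=T((t)),\qquad\tilde\bL_+^0(Y)=T[[t]],\qquad\tilde\bL_-^0(Y)=T[t^{-1}].
\end{equation}
Let $V_\pm$ be the fibers of the augmentations $\gl\bL_\pm\to\gl\bS_p$. The monomials
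give a map $H\Z\to\gl\bS[t^{\pm1}]\to\gl\bL$. The following statement lifts a familiar
factorization of units (see \cite{RiWe} for the algebraic version).

\begin{prop}\label{factor}
The map $H\Z\oplus\gl\bS_p\oplus V_+\oplus V_-\to\gl\bL$ is an equivalence.
\end{prop}

\proof On $\pi_k$ with $k>0$ it is the isomorphism
$T\oplus tT[[t]]\oplus t^{-1}T[t^{-1}]\to T((t))$, for $T=T(S^k)$. On $\pi_0$ it is
the multiplication
$$ t^\Z\times\Z_p^\times\times(1+t\Z_p[[t]])\times(1+pt^{-1}\Z[t^{-1}]^\wedge_p)\longrightarrow\cO^\times. $$
Both sides are complete for the filtration by congruence to $1$ modulo $p^i$. On the
first quotient we get the bijection
$t^\Z\times\F_p^\times\times(1+t\F_p[[t]])\to\F_p((t))^\times$. On each later quotient
we get the bijection $\F_p\oplus t\F_p[[t]]\oplus t^{-1}\F_p[t^{-1}]\to\F_p((t))$.
\endproof

We write the factorization of $f\in\cO^\times$ as $f=t^mcf_+f_-$. Then $\ell(c)$,
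$\ell(f_+)$ and $\ell(f_-)$ are the constant, positive and negative parts of the
series $\ell(f)=\sum_n\ell_n(f)t^n$.

\begin{cor}\label{coeff}
For every $n\neq0$ there is a map of spectra $\gl\bL\to\bS_p$ that induces $\ell_n$
on $\pi_0$. For $y\in T(Y)$ and $f=t^mcf_+f_-$, we have $y\cdot f=0$ if and only if
$\ell_n(f)\,y=0$ for all $n\neq0$ and $y\cdot c=0$ in the cohomology theory $\gl\bS_p$.
\end{cor}

\proof Project to $V_\pm$, truncate to $V_N$ in the variable $t^{\pm1}$, and apply
Lemma~\ref{VN}. This gives the maps. For the second claim, note that
$\tilde H^0(Y;\Z)=0$, and that by \eqref{LY} the truncations
$\tilde V_\pm^0(Y)\to\tilde V_N^0(Y)$ are jointly injective.
\endproof

\subsection{Constants and finite fields}

Let $K(\F_r)$ be the algebraic $K$-theory spectrum of the field $\F_r$. Quillen
\cite{Qui} proved that its positive even homotopy groups vanish. For $r\neq p$, its
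$p$-completion is the connective cover of a $K(1)$-local spectrum, namely the fiber of
$\psi^r-1$ on $p$-complete complex $K$-theory \cite{Qui}, \cite[Ch.~VIII]{May}.

\begin{defn}
A class $y\in T(Y)$ is linearly trivial if the unit $\bS\to K(\F_r)$ sends it to zero
for every prime $r\neq p$.
\end{defn}

By the facts just recalled, $x\in T(S^k)$ is linearly trivial if $k$ is even or if
$\bar x=0$.

\begin{lem}\label{const}
Let $c\in\Z_p^\times=\pi_0\gl\bS_p$.
\begin{enumerate}
\item If $y$ is linearly trivial, then $y\cdot c=0$.
\item If $p$ is odd and $x\in T(S^k)$, then $x\cdot c=0$ if and only if
$\ell(c)\bar x=0$.
\end{enumerate}
\end{lem}

\proof (1) The underlying set functor takes direct sums of $\F_r$-vector spaces to
cartesian products. For $r\neq p$ it induces a map of spectra $K(\F_r)\to\gl\bS_p$
that sends $1$ to $r$. Hence $y\cdot r=0$, and so $y\cdot n=0$ for every positive
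integer $n$ prime to $p$, regarded as a unit. Suppose that $p^jy=0$. The $p^j$-th
powers are open in $\Z_p^\times$, so $c$ is such an integer times a $p^j$-th power.
Thus $y\cdot c=0$.

(2) By \cite[Theorem 1.9]{Rezk}, for odd $p$ there is a map of spectra
$\gl\bS_p\to L_{K(1)}\bS$ that induces $\ell$ on $\pi_0$. It sends $x\cdot c$ to
$\ell(c)\bar x$, which proves one implication. Conversely, write $c=\omega(1+p)^a$,
with $\omega^{p-1}=1$ and $a\in\Z_p$. Choose an integer $m$ congruent to $a$ modulo
the order of $x$. Then $x\cdot c=(mx)\cdot(1+p)$. As $\ell(1+p)$ is a unit,
$\ell(c)\bar x=0$ implies $m\bar x=0$. So $mx$ is linearly trivial, and (1) applies.
\endproof

For the lower bounds we need linearly trivial classes of large order. They come from
non-isomorphic $G$-sets with isomorphic permutation representations.

\begin{lem}\label{brauer}
For every $j\geq0$ there are a complex $Y$ and a linearly trivial $y\in T(Y)$ of order
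exactly $p^j$.
\end{lem}

\proof Let $G=\Z/p\times\Z/p$. In its Burnside ring consider the nonzero element
$$ \Theta=[G]+p\,[G/G]-\sum_{\#C=p}[G/C], $$
where $C$ runs over the $p+1$ subgroups of order $p$. Its permutation character has
value $p^2+p-(p+1)p=0$ at the identity, and $0+p-p=0$ at every other element. For
$r\neq p$, an $\F_r[G]$-module is determined by its Brauer character. So the positive
and negative parts of $\Theta$ have isomorphic permutation modules over $\F_r$, and the
class of $\Theta$ in $\tilde\bS^0(BG)$ vanishes in $K(\F_r)$-cohomology.

By the Segal conjecture \cite{Car}, the natural map identifies $\tilde\bS^0(BG)$ with
the augmentation ideal of the Burnside ring tensored with $\Z_p$. Thus $\Theta$ has
infinite order there. This $\Z_p$-module is the inverse limit of the groups
$\tilde\bS^0(Y_n)$, where the $Y_n$ are the finite skeleta of $BG$. (There is no
$\lim^1$ term, because the groups $\tilde\bS^{-1}(Y_n)$ are finite.) The restrictions
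of $\Theta$ to the $Y_n$ therefore have unbounded $p$-power orders. A suitable multiple
of one of them is the required class.
\endproof

\medskip
\section{Gamma spaces and partition functions}

\subsection{The partition function as a map of spectra}\label{chiSec}

In this subsection and the next, $\cM$ is generated by finitely many probabilities.
Let $W$ be their product, and let $A\subset\R$ be the finitely generated group spanned
by their energies. Put $Z=Z_W$ and $R=\Z[A][Z^{-1}]$.

\smallskip

Finite sets with a map to $A$ form a groupoid with a sum, given by disjoint union, and a
product, given by cartesian product and addition in $A$. Its additive group completion
is the commutative ring spectrum $\bS[A]=\Sigma^\infty_+A$, and the completion map
preserves the multiplicative $E_\infty$-structure \cite{Segal}, \cite{GGN}. The functor
$(X,P)\mapsto(X,E)$ takes $\otimes$ to this product. So it induces a map of spectra
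$$ \chi:K(\cM)\to\gl\big(\bS[A][Z^{-1}]\big),\qquad\chi([P])=Z_P . $$

\begin{lem}\label{detect}
The map $\chi:\tilde K(\cM)^0(Y)\to1+\tilde\bS^0(Y)\otimes R$ is injective.
\end{lem}

\proof Write $Z^n=\sum_am_n(a)t^a$ and
$G_n=\Aut(W^{\otimes n})=\prod_a\Sigma_{m_n(a)}$. For $n\geq5$ the commutator subgroup
of $G_n$ is perfect, by Lemma~\ref{mult}. Let $BG_n^+$ be the corresponding plus
construction. Inverting $[W]$ turns the monoid of isomorphism classes into a group. The
group completion theorem, in the form of \cite{RW}, then says that the map
${\rm hocolim}\,BG_n\to\Omega_0^\infty K(\cM)$ to the base component is acyclic. The
target has abelian fundamental group, so it is ${\rm hocolim}\,BG_n^+$. Hence
$$ \tilde K(\cM)^0(Y)={\rm colim}_n\,[Y,BG_n^+]_* . $$

For $m\geq5$ the map $B\Sigma_m^+\to\Omega_0^\infty\bS$ is an isomorphism on $\pi_1$.
On universal covers it is the map $B\mathfrak A_m^+\to B\mathfrak A_\infty^+$ for the
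alternating groups. These groups satisfy homological stability, by a theorem of Hausmann
(see \cite[Theorem D]{RWW}). So the connectivity of the map tends to infinity with $m$.
By Lemma~\ref{mult}, for $n$ large compared with $\dim Y$ we obtain
$$ [Y,BG_n^+]_*=\prod_{a:\,m_n(a)>1}\tilde\bS^0(Y). $$
In particular, $BG_n\to\Omega^\infty\bS[A]$ induces an injection
$F_n:[Y,BG_n^+]_*\to\tilde\bS^0(Y)\otimes\Z[A]$. Multiplicativity gives
$F_{n+1}(z)=ZF_n(z)$ and $\chi(z)=1+Z^{-n}F_n(z)$. If $\chi(z)=1$, then
$F_{n+j}(z)=Z^jF_n(z)=0$ for some $j$, so $z$ is zero in the colimit.
\endproof

The finite nilpotent ring $\tilde\bS^0(Y)$ is the product of its primary parts. So
$\chi$ embeds the $p$-primary part of $\tilde K(\cM)^0(Y)$ in $1+T(Y)\otimes R$.

\subsection{Reduction to one variable}

Assume now that $\cM$ is also $p$-primitive. A homomorphism $\phi:A\to\Z$ induces a map
$\bS[A]\to\bS[t^{\pm1}]\to\bL$. We call $\phi$ {\em admissible} if $\phi(Z)\not\equiv0$
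modulo $p$. Then $\phi(Z)$ is a unit of $\cO$, and $\chi$ gives a map
$$ \chi_\phi:K(\cM)\to\gl\bL . $$
For any finite subset of $A$ there is an admissible $\phi$ that is injective on it. Indeed,
add the support of $Z$ to the subset, and choose $\phi$ outside finitely many hyperplanes.

\smallskip

For $\xi\in K_0(\cM)$, let $w_\phi(\xi)$ be the least valuation of a coefficient of
$\ell(\chi_\phi(\xi))$. Let $v_\phi(\xi)$ be the least valuation of a nonconstant
coefficient.

\begin{lem}\label{special}
The maps $\chi_\phi$, for admissible $\phi$, are jointly injective on the $p$-primary part
of $\tilde K(\cM)^0(Y)$. Moreover, $v_p(\xi)=\min_\phi v_\phi(\xi)$ and
$w_p(\xi)=\min_\phi w_\phi(\xi)$.
\end{lem}

\proof If $z\neq0$ is $p$-primary, then $\chi(z)=1+F/Z^n$ with
$0\neq F\in T(Y)\otimes\Z[A]$. If $\phi$ is injective on the support of $F$, then
$\phi(F)/\phi(Z)^n\neq0$ in $T(Y)((t))$. This proves the first claim.

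The element $\cH_p(\xi)$ lies in the $p$-completion $\hat R$ of $R$, and $\phi$ sends it to
$\ell(\chi_\phi(\xi))$. Since $R/p$ embeds in $\bK$, we have $\hat R\cap p^j\cR=p^j\hat R$.
Hence $v_\phi\geq v_p$ and $w_\phi\geq w_p$. Suppose that $v=v_p(\xi)$ is finite, and write
$\cH_p(\xi)=c+p^vg$ with $c\in\Z_p$ and $g\in\hat R$. The reduction of $g$ has the form
$F/Z^n$, with $F$ and $Z^n$ linearly independent in $\F_p[A]$. They remain independent under
any $\phi$ that is injective on the union of their supports, and then $v_\phi(\xi)=v$. The
argument for $w_p$ is the same, using only that $F\neq0$.
\endproof

\subsection{Annihilators}

We now return to arbitrary families.

\begin{thm}\label{ann}
Let $\cM$ be a family and $\xi\in K_0(\cM)$. If $\cM$ is not $p$-primitive, then
$y\cdot\xi=0$ for all $y\in T(Y)$. If $\cM$ is $p$-primitive, the following hold.
\begin{enumerate}
\item For linearly trivial $y\in T(Y)$, we have $y\cdot\xi=0$ if and only if
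$p^{v_p(\xi)}y=0$. This applies to every $y\in T(S^k)$ with $k>0$ even.
\item For $p$ odd and $x\in T(S^k)$, $k>0$, we have
$$ x\cdot\xi=0\quad\Longleftrightarrow\quad p^{v_p(\xi)}x=0\ \text{ and }\ p^{w_p(\xi)}\bar x=0. $$
\item For every $p$, we have $\alpha_1\cdot\xi=0$ if and only if $h_p(\xi)=0$, and
$\beta_1\cdot\xi=0$ if and only if $h_p(\xi)\in\F_p$.
\end{enumerate}
\end{thm}

\proof The complex $Y$ is finite, and the entropies do not depend on the ambient family.
So we may assume that $\cM$ is finitely generated. If it is not $p$-primitive, then $p$
divides $Z$. Hence $T(Y)\otimes R=0$, and Lemma~\ref{detect} gives $y\cdot\xi=0$.

Assume that $\cM$ is $p$-primitive. Let $c_\phi\in\Z_p^\times$ be the constant factor of
$\chi_\phi(\xi)$. By Lemma~\ref{special} and Corollary~\ref{coeff}, we have $y\cdot\xi=0$ if
and only if
$$ p^{v_\phi(\xi)}y=0\ \text{ and }\ y\cdot c_\phi=0\qquad\text{for all admissible }\phi. $$
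In case (1) the second condition always holds, by Lemma~\ref{const}. In case (2) it says
that $\ell(c_\phi)\bar x=0$. Given the first condition, this is equivalent to
$p^{w_\phi(\xi)}\bar x=0$, since $w_\phi=\min(v_\phi,\ord_p\,\ell(c_\phi))$. Taking minima
over $\phi$ proves (1) and (2).

With Lemma~\ref{modp}, these give (3), except for $\alpha_1=\eta$ at $p=2$. The class
$\eta\cdot[P]$ is represented by the symmetry of $P\otimes P$. This permutation has one
transposition, of energy $E_x+E_{x'}$, for each unordered pair $x\neq x'$. Its image under
$\chi$ in $\pi_1\bS\otimes R=R/2$ is therefore $(Z_P^2-\psi(Z_P))/2Z_P^2=h_2(P)$. By
additivity $\chi(\eta\cdot\xi)=h_2(\xi)$, and Lemma~\ref{detect} finishes the proof.
\endproof

\begin{rem}{\rm
For odd $p$, every pair of integers $0\leq w\leq v$ occurs as $(w_p,v_p)$. By \eqref{twoH}
it suffices to take two levels, with multiplicities $1+p^{w+1}$ and $p^{v+1}$. Note also
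that, for a morphism $P\to Q$ between members of a $p$-primitive family, the class
$\alpha_1\cdot([P]-[Q])$ vanishes exactly when the information loss $h_p(P)-h_p(Q)$ does.
}\end{rem}

\medskip
\section{Entropy and maps to the sphere}

\subsection{A characterization of entropy}

We can now identify the additive invariants that come from maps to the sphere.

\begin{thm}\label{main}
Let $\cM$ be a $p$-primitive family. For a homomorphism $I:K_0(\cM)\to\Z_p$, the following
are equivalent.
\begin{enumerate}
\item $I$ is induced by a map of spectra $K(\cM)\to\bS_p$.
\item $I(\xi)\in p^{v_p(\xi)}\Z_p$ for every $\xi\in K_0(\cM)$.
\item $I=\lambda\circ\cH_p$ for a $\Z_p$-linear map $\lambda:\cR\to\Z_p$ with $\lambda(1)=0$.
\end{enumerate}
For a family that is not $p$-primitive, every map $K(\cM)\to\bS_p$ is zero on $\pi_0$.
\end{thm}

\proof Write $K=K(\cM)$. Let $g:K\to\bS_p$ be a map, and let $j\leq v_p(\xi)$ be a
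nonnegative integer. Take $y$ of order $p^j$ as in Lemma~\ref{brauer}. By Theorem~\ref{ann}
we have $y\cdot\xi=0$. Applying $g$ gives $g(\xi)y=0$, so $p^j$ divides $g(\xi)$. If $\cM$ is
not $p$-primitive, this argument works for every $j$, which proves the last statement.

Suppose that $\cM$ is $p$-primitive and finitely generated, and that $v_p(\xi)$ is finite. By
Lemma~\ref{special} and Corollary~\ref{coeff}, some composite $K\to\gl\bL\to\bS_p$ sends $\xi$
to an element of valuation exactly $v_p(\xi)$. For finitely generated $p$-primitive families
we have thus proved that
\begin{equation}\label{div}
g(\xi)\in p^j\Z_p\ \text{ for all }g:K\to\bS_p\quad\Longleftrightarrow\quad v_p(\xi)\geq j.
\end{equation}

The rest follows by duality. Put $D=\Q_p/\Z_p$. Let $\bI$ be the Brown--Comenetz spectrum
\cite{BC}, defined by $[E,\bI]=\Hom(\pi_0E,D)$. The groups $\pi_k\bS$ are finitely generated,
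so the function spectrum $F(\bI,\bI)$ is $\bS_p$. Hence
$$ [K,\bS_p]=\Hom(\pi_0(K\wedge\bI),D). $$
Let $\mu:K_0(\cM)\otimes D\to\pi_0(K\wedge\bI)$ be the product map. Every element of its source
has the form $\xi\otimes p^{-j}$. The character that corresponds to $g$ takes the value
$g(\xi)p^{-j}$ on $\mu(\xi\otimes p^{-j})$. Characters separate the elements of the $p$-primary
group $\pi_0(K\wedge\bI)$. So the left side of \eqref{div} says that $\mu(\xi\otimes p^{-j})=0$.
Since $\mu$ commutes with filtered colimits, \eqref{div} holds for every $p$-primitive family.

The group $\cR/\Z_p$ is torsion free. So the right side of \eqref{div} says that
$\xi\otimes p^{-j}$ is in the kernel of
$$ \cH_p\otimes D:K_0(\cM)\otimes D\to(\cR/\Z_p)\otimes D. $$
Thus $\mu$ and $\cH_p\otimes D$ have the same kernel, and (2) says that
$I\otimes D:K_0(\cM)\otimes D\to D$ vanishes on it. As $D$ is injective, this holds if and only
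if $I\otimes D$ factors through $\mu$, which is (1). It also holds if and only if $I\otimes D$
factors through $\cH_p\otimes D$. This is (3), because $\Hom(M\otimes D,D)=\Hom(M,\Z_p)$ for any
abelian group $M$, and an additive map from a $\Z_p$-module to $\Z_p$ is $\Z_p$-linear.
\endproof

\begin{cor}\label{count}
Let $\cM$ be a $p$-primitive family and $n$ a positive integer. Then $\bS_p^{\oplus n}$ is a
retract of $K(\cM)^\wedge_p$ if and only if the $h_p(P)$, for $P\in\cM$, span an
$\F_p$-subspace of dimension at least $n$ in $\bK/\F_p$.
\end{cor}

\proof We have $\pi_0(K(\cM)^\wedge_p)/p=K_0(\cM)/p$. So the retract exists exactly when there
are classes $\xi_1,\ldots,\xi_n\in K_0(\cM)$ and maps $g_1,\ldots,g_n:K(\cM)\to\bS_p$ for which
the matrix $(g_i(\xi_j))$ is invertible modulo $p$. This says that the pairing
$(g,\xi)\mapsto g(\xi)\bmod p$ has rank at least $n$. By \eqref{div} and Lemma~\ref{modp}, its
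kernel in $K_0(\cM)$ is $h_p^{-1}(\F_p)$.
\endproof

\subsection{The least degree}

Let $P$ have at least two points. Then $\pi_0K(P)=\Z$, generated by $[P]$. The {\em degree} of a
map $g:K(P)\to\bS$ is the integer $g([P])$.

\begin{thm}\label{degree}
If the multiplicities of $P$ have a common prime factor, every map $K(P)\to\bS$ has degree zero.
Otherwise
$$ d(P)=\prod_pp^{\,v_p(P)} $$
is a positive integer, and the degrees of maps $K(P)\to\bS$ are exactly its multiples. In this
case $\bS$ is a retract of $K(P)$ if and only if $h_p(P)$ is nonconstant for every $p$. If $P$
has two levels, with coprime multiplicities $a$ and $b$, then $d(P)=ab/\rad(ab)$.
\end{thm}

\proof Consider the cofiber sequence $\bS\to K(P)\to C\xrightarrow{\partial}\Sigma\bS$ of the
class $[P]$. An integer $d$ is a degree if and only if $d\,\partial=0$. By Lemma~\ref{detect} the
higher homotopy groups of $K(P)$ are torsion, so $C$ is rationally trivial. The fiber of
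$\bS\to\prod_p\bS_p$ is rational, hence $[C,\Sigma\bS]=\prod_p[C,\Sigma\bS_p]$. So $d$ is a degree
if and only if, for every $p$, some map $K(P)\to\bS_p$ sends $[P]$ to $d$. By Theorem~\ref{main}
this means $d=0$ if $P$ is not $p$-primitive, and $d\in p^{v_p(P)}\Z_p$ if it is.

Suppose that the multiplicities have no common prime factor. Then there are at least two levels,
and $v_p(P)=0$ for almost all $p$ by Lemma~\ref{two}. To see that each $v_p(P)$ is finite, choose
an admissible $\phi$ that is injective on the support of $Z_P$. Then $f=\phi(Z_P)$ is not a constant
times a power of $t$, so $f_+\neq1$ or $f_-\neq1$. By Lemma~\ref{VN}, $\ell(f)$ has a nonzero
nonconstant coefficient, and $v_p(P)\leq v_\phi(P)<\infty$. The last two statements follow from
Lemmas~\ref{modp} and~\ref{two}.
\endproof

\subsection{Permutations of independent samples}

Let $G_P=\bigcup_n\Aut(P^{\otimes n})$. Permutations of the coordinates give a homomorphism
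$\Sigma_\infty\to G_P$. Part of the above can be restated in terms of these discrete groups.

\begin{thm}\label{tri}
Let $P$ have at least two points, and let $p$ be any prime. For $k>0$, consider the maps
$$ T(S^k)\to\pi_kK(P),\quad x\mapsto x\cdot[P],\qquad\text{and}\qquad
H_k(\Sigma_\infty;\F_p)\to H_k(G_P;\F_p). $$
\begin{enumerate}
\item If $P$ is $p$-primitive and $h_p(P)\notin\F_p$, both maps are injective for all $k$.
\item If $P$ is $p$-primitive and $h_p(P)\in\F_p^\times$, each of them first fails to be injective
at $k=2p^2-2p-2$.
\item Otherwise, each of them first fails to be injective at $k=2p-3$.
\end{enumerate}
\end{thm}

\proof By the group completion theorem, the second map is the one induced on homology by
$u:\Omega_0^\infty\bS\to\Omega_0^\infty K(P)$. In case (1), Theorem~\ref{main} gives a map
$K(P)\to\bS_p$ that sends $[P]$ to $1$. Its composite with $u$ is $p$-completion, so both maps are
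injective.

Both $\alpha_1$ and $\beta_1$ have nonzero Hurewicz image in $H_*(\Omega_0^\infty\bS;\F_p)$. For
$\alpha_1$ this is the Hurewicz theorem. The class $\beta_1$ generates the lowest homotopy group of
a direct factor of the $p$-localized space. For odd $p$ this factor is the cokernel of $J$ in
Sullivan's splitting \cite[Ch.~V and VIII]{May}. For $p=2$ it is the universal cover, which splits
off because $B\Sigma_2\to\Omega_0^\infty\bS$ is an isomorphism on $\pi_1$. By Theorem~\ref{ann}(3),
both maps therefore have a kernel in the degrees stated in (2) and (3). Their sources vanish for
$0<k<2p-3$, which completes case (3).

It remains to prove injectivity for $k<2p^2-2p-2$ in case (2). For $p=2$ only $k=1$ is involved.
Here $\eta\cdot[P]$ is a nonzero element of $\pi_1K(P)=H_1(G_P;\Z)$, and this group is an
$\F_2$-vector space by Lemma~\ref{detect}. For odd $p$, take an admissible $\phi$ and consider
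$$ \bS\to K(P)\xrightarrow{\chi_\phi}\gl\bL\to\gl\bS_p . $$
It classifies a unit $c$ with $\ell(c)\equiv h_p(P)\not\equiv0$ modulo $p$. By Lemma~\ref{const}(2)
it is injective on $T(S^k)$ in our range. The target group has the same finite order, so it is
bijective. The induced map of base components is then an isomorphism on mod $p$ homology in the same
range, and it factors through $u$.
\endproof

\begin{rem}{\rm
All three cases occur at every prime among two-level systems. The multiplicities $(1,1)$,
$(p+1,p^2)$ and $(1,p^2)$ give cases (1), (2) and (3), because $h_p(P)$ depends only on $Z_P$ modulo
$p^2$. Thus every biased coin is in case (1) at all primes. The fair coin is never in case (1), and
it is in case (3) exactly when $p=2$ or $2^{p-1}\equiv1$ modulo $p^2$.
}\end{rem}

\medskip
\section{Gamma spaces, spheres, and gapped systems}

\subsection{Ground state degeneracy}

Fix $\beta,\Delta>0$. A classical gapped system is a finite set with a Hamiltonian
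$H:X\to\{0\}\cup[\Delta,\infty)$ that attains the value $0$. We identify it with its Gibbs state at
inverse temperature $\beta$, which determines $H$. These are the classical counterparts of the systems
of \cite[\S10]{Mar}, and they form a family $\cG^\Delta$.

\smallskip

It is observed in \cite{Mar} that a uniform bound on the ground state degeneracy conflicts with taking
products. Degeneracies multiply, so a subfamily of $\cG^\Delta$ has bounded degeneracy exactly when it
lies in the family $\cG_1^\Delta$ of systems with a unique ground state. This condition changes the
spectrum substantially.

\begin{prop}
For every prime $p$, the spectrum $\bS_p$ is not a retract of the $p$-completion of $K(\cG^\Delta)$ or
of $K(\cFP)$. The family $\cG_1^\Delta$ is $p$-primitive for every $p$, and $K(\cG_1^\Delta)$ has
$\bigoplus_{E\in[\Delta,2\Delta)}\bS$ as a retract.
\end{prop}

\proof The first two families contain the uniform probability on $p$ points, so the last statement of
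Theorem~\ref{main} applies. A system with a unique ground state has a multiplicity equal to $1$, so it
is $p$-primitive. On such systems, the functor $X\mapsto\{x:\Delta\leq H(x)<2\Delta\}$ takes products
to disjoint unions of finite sets over the discrete set $[\Delta,2\Delta)$. It induces a map
$K(\cG_1^\Delta)\to\bigoplus_E\bS$. The two-point systems with energies $0$ and $E$ give a section.
\endproof

Theorem~\ref{main} describes all the invariants of $\cG_1^\Delta$ that come from maps to $\bS_p$, and
they go beyond counting low excitations. For a system with one ground state and a single excited level
of multiplicity $b$, counting the lowest excitations gives a map $K(P)\to\bS$ of degree $b$. By
Theorem~\ref{degree} the least positive degree is $b/\rad(b)$.

\subsection{Quantum systems}\label{quantum}

Consider a class of invertible density matrices closed under tensor products, for instance the Gibbs
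states of gapped Hamiltonians, with or without a unique ground state. The invertible channels that fix
$\rho$ form the compact Lie group $\Aut(\rho)=\big(\prod U(m)\big)/U(1)$, where $m$ runs over the
multiplicities of the eigenvalues. Let $K^q$ be the group completion spectrum of $\coprod B\Aut(\rho)$,
with the set of isomorphism classes taken to be discrete. The sphere summands have no counterpart in
this setting.

\begin{prop}
Every element of $\pi_k\bS$ with $k>0$ annihilates $\pi_0K^q$. Every map $K^q\to\bS_p$ is zero on
$\pi_0$.
\end{prop}

\proof We may assume that the class is finitely generated. Let $\rho$ be the product of the generators.
The spaces $B\Aut(\rho^{\otimes n})$ are simply connected, so by the group completion theorem their
telescope is $\Omega_0^\infty K^q$. Hence $\pi_1K^q=0$, and $\eta$ and $\eta^2$ annihilate $\pi_0K^q$.
By Lemma~\ref{mult} and Bott periodicity, $\pi_kB\Aut(\rho^{\otimes n})$ is torsion free for
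$3\leq k\leq n$. So the finite groups $\pi_k\bS$ with $k\geq3$ also annihilate $\pi_0K^q$. For a map
$g:K^q\to\bS_p$ and $\xi\in\pi_0K^q$, it follows that $g(\xi)$ annihilates every $T(S^k)$. The image of
$J$ has unbounded $p$-torsion, so $g(\xi)=0$.
\endproof

\end{document}
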